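# A GLOBALLY STABILIZED QUASI-NEWTON METHOD FOR INEQUALITY CONSTRAINED PROBLEMS WITHOUT CONTINUOUS SECOND DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## Introduction

Fast algorithms for constrained optimization are usually assembled from two parts: a Newton-like iteration, and a slower method which brings the iterates within its reach. Polak and Tits [18] applied a quasi-Newton iteration to the equations among the Kuhn-Tucker conditions and stabilized it by a phase I - phase II method of feasible directions. They assume twice continuously differentiable data, and they require every quasi-Newton matrix to be close to the Hessian of the Lagrangian. Their theorem yields R-superlinear convergence if, in addition, the limit is a nondegenerate local minimizer and the matrices satisfy a condition of Dennis-Moré type [3]. Later work has weakened either the nondegeneracy or the smoothness.

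The first line of work keeps the second derivatives. The equations of [18] underlie the QP-free method of Panier, Tits and Herskovits [15]. Linear independence and strict complementarity were removed, for other methods, by Wright [24], Fernández and Solodov [7], and Wu, Wang and Hu [25]. Spingarn and Rockafellar [22] showed that almost every perturbation of a sufficiently smooth problem is nondegenerate; see [5] for semialgebraic problems. The usual verification of the Dennis-Moré condition [1] uses a Hölder condition on the Hessian, which makes the errors in the updates summable. Explicit rates of the form $(C/i)^{i/2}$ are known for strongly convex functions with Lipschitz Hessians [21]. Alternatively, the matrices can be forced to converge by extra evaluations or special steps [13,16].

The second line of work allows Lipschitz gradients. Generalized Newton methods converge superlinearly at regular solutions when the gradients are semismooth [10,20], and the theory of Broyden's method in [9] needs a strong derivative at the solution. Results for nonsmooth objectives rest on structure such as semismoothness or a representation as a maximum of smooth functions [2,8]. Semismoothness and strong differentiability of the gradient can fail at every point. They do so if $f''=1+\mathbf 1_E$, where $E\subset\mathbb R$ and its complement both meet every interval in positive measure. No linear perturbation of $f$ restores them.

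Here we construct a stabilized method whose local phase, after initialization, evaluates the gradients at one point per iteration. No hypothesis is made on its matrices. We prove three results.

1. For continuously differentiable data, the stabilization theorem of [18] holds for this method with a Q-superlinear rate. The rate requires only that the gradient of the Lagrangian be differentiable at the limit point and that the resulting Jacobian be nonsingular.
2. Suppose that the second derivatives are locally in $L^p$ with $p>n$, as they are for all Lipschitz gradients. Then, for almost every perturbation of the problem, nothing need be assumed about the limit. Under the constraint hypothesis and the boundedness hypothesis of [18], the method converges Q-superlinearly to a Kuhn-Tucker pair, with error at most $i^{-ci}$ for large $i$, where $c=c(n,p)>0$.
3. On this class, no method using values and gradients can guarantee more than that rate, apart from the constant $c$. If the gradients are only Hölder continuous, or if $p<n$, no such method is superlinear for almost every perturbation of every problem.

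The rates are asymptotic, and the case $p=n$ is left open.

## 2. Local Methods

We begin with the problem

$$\min\{f(x)\mid g(x)\le 0,\ h(x)=0\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^\ell$ are once continuously differentiable. Vector norms are Euclidean and matrix norms are induced. Let $z=(x,\mu,\lambda)$ and $L(z)=f(x)+\langle\mu,g(x)\rangle+\langle\lambda,h(x)\rangle$. Writing $g_x,h_x$ for the Jacobians, put

$$F(z)\triangleq\big(\nabla_xL(z),\ h(x),\ \mu^1g^1(x),\dots,\mu^mg^m(x)\big),\tag{2}$$

$$J(z,G)\triangleq\begin{pmatrix}G&g_x(x)^T&h_x(x)^T\\ h_x(x)&0&0\\ \operatorname{diag}(\mu)\,g_x(x)&\operatorname{diag}(g(x))&0\end{pmatrix}.\tag{3}$$

Let $z^*$ be a Kuhn-Tucker triplet, that is, $F(z^*)=0$, $g(x^*)\le0$ and $\mu^*\ge0$.

**Assumption 1:** (i) The map $u(x)\triangleq\nabla_xL(x,\mu^*,\lambda^*)$ is differentiable at $x^*$, with derivative $H^*$. (ii) The matrix $J^*\triangleq J(z^*,H^*)$ is nonsingular. □

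For twice continuously differentiable data, this follows from second order sufficiency, strict complementarity and linear independence [12], which are the conditions of [18].

Our local method is a sequential secant method [23] which renews one coordinate direction at a time, as in [16]. It spends no extra evaluation on a renewal. Instead, it displaces the next iterate slightly along the desired direction, so that the following step comes back along that direction. The relative size $\eta_i$ of the displacement is adjusted according to whether this happens. Let $e_1,\dots,e_n$ be the coordinate vectors, $\bar e_j=(e_j,0,0)$ and $\kappa=1/(4\sqrt n)$.

**Local Method:**

*Data:* $z_0$.

*Step 0:* Set $t=\|F(z_0)\|$ and halt if $t=0$. Set $i=0$, $j_0=1$, $\eta_0=\min\{t,\kappa^4\}$ and $S_0=I$. Let $Y_0$ have the columns

$$[\nabla_xL(x_0+te_j,\mu_0,\lambda_0)-\nabla_xL(z_0)]/t,\qquad j=1,\dots,n.\tag{4}$$

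*Step 1:* Set $G_i=Y_iS_i^{-1}$. Halt if $F(z_i)=0$ or $J(z_i,G_i)$ is singular. Else solve

$$J(z_i,G_i)\Delta z_i=-F(z_i).\tag{5}$$

*Step 2:* Call iteration $i$ *successful* if

$$\big\|\Delta z_i/\|\Delta z_i\|+\bar e_{j_i}\big\|\le\kappa.\tag{6}$$

In that case set $\eta_{i+1}=\eta_i^2$ and let $j_{i+1}$ be the cyclic successor of $j_i$. Else set $\eta_{i+1}=\sqrt{\eta_i}$ and $j_{i+1}=j_i$. Halt if $\eta_{i+1}\ge\kappa$.

*Step 3:* Set

$$z_{i+1}=z_i+\Delta z_i+\eta_{i+1}\|\Delta z_i\|\,\bar e_{j_{i+1}}.\tag{7}$$

*Step 4:* Set $S_{i+1}=S_i$ and $Y_{i+1}=Y_i$, except that after a successful iteration their $j_i$-th columns are replaced, respectively, by

$$\frac{x_i-x_{i+1}}{\|\Delta z_i\|},\qquad\frac{\nabla_xL(x_i,\mu_{i+1},\lambda_{i+1})-\nabla_xL(z_{i+1})}{\|\Delta z_i\|}.\tag{8}$$

Set $i=i+1$ and go to Step 1. □

By (6) and (7), the $j$-th column of $S_i$ is always within $2\kappa$ of $e_j$. Hence $\|S_i-I\|\le1/2$ and $\|S_i^{-1}\|\le2$. The difference $G_{i+1}-G_i$ has rank at most one.

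The rate depends on how nearly linear $u$ is at each scale. For an $n\times n$ matrix $H$ and $\rho>0$, let

$$\omega(H,\rho)\triangleq\rho+\max_{\|x-x^*\|\le\rho}\Big\{\frac{\|u(x)-H(x-x^*)\|}{\rho}+\|g_x(x)-g_x(x^*)\|+\|h_x(x)-h_x(x^*)\|\Big\},\tag{9}$$

and let $\beta_k\triangleq\min_H\omega(H,2^{-k})$. Assumption 1 gives $\omega(H^*,\rho)\to0$ as $\rho\to0$.

**Theorem 1** (Local convergence): Let $z^*$ satisfy Assumption 1.

(i) For each $q\in(0,1)$ there is a neighborhood of $z^*$ such that, for $z_0$ in it, the local method can halt only at $z^*$, and $\|z_{i+1}-z^*\|\le q\|z_i-z^*\|$ at every iteration.

(ii) If the local method, started anywhere, produces an infinite sequence converging to $z^*$, then $G_i\to H^*$ and $z_i\to z^*$ Q-superlinearly.

(iii) If, in the situation of (ii),

$$\sum_{k\ge0}\beta_k^Q<\infty\tag{10}$$

for some $Q\ge1$, then for all large $i$

$$\|z_i-z^*\|\le i^{-i/(17Q)}.\tag{11}$$

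*Proof:* The three parts are Theorems A1, A2 and A3 of the Appendix. □

## 3. Stabilization of the Local Method

From now on there are only inequality constraints:

$$\min\{f(x)\mid g(x)\le0\}.\tag{12}$$

For stabilization we use the phase I - phase II method of Polak and He [17]. Define

$$\psi(x)\triangleq\max_jg^j(x),\qquad\psi_+(x)\triangleq\max\{0,\psi(x)\},\tag{13}$$

$$\Phi_x(y)\triangleq\max\{f(y)-f(x),\ \psi(y)\}-\psi_+(x),\tag{14}$$

$$\phi_x(d)\triangleq\max\Big\{\langle\nabla f(x),d\rangle,\ \max_j\,[g^j(x)+\langle\nabla g^j(x),d\rangle]\Big\}-\psi_+(x),\tag{15}$$

$$\theta(x)\triangleq\min_d\{\phi_x(d)+\tfrac12\|d\|^2\},\tag{16}$$

and let $d(x)$ be the minimizer in (16). Both $\theta$ and $d$ are continuous, and $\theta\le0$ because $\phi_x(0)=0$. The local method is monitored through

$$V(z)\triangleq\|F(z)\|+\psi_+(x)+\max\{0,-\mu^1,\dots,-\mu^m\},\tag{17}$$

which vanishes exactly at Kuhn-Tucker pairs. We retain the hypothesis of [18] on infeasible points.

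**Assumption 2:** If $\psi(x)>0$, then $0\notin\operatorname{co}\{\nabla g^j(x)\mid g^j(x)=\psi(x)\}$. □

**Algorithm 1:**

*Parameters:* $K>0$, $\gamma\in(0,1)$.

*Data:* $\bar x_0\in\mathbb R^n$, $s=0$.

*Step 0:* Set $i=0$ and $x_0=\bar x_s$. Let $\mu_0$ be the least norm solution of the linear least squares problem $\min_\mu\|F(x_0,\mu)\|$.

*Step 1:* If $V(z_i)=0$, stop. If $V(z_i)>K\gamma^i$, go to Step 3. Else perform one iteration of the local method, initializing it first if $i=0$.

*Step 2:* If the local method has not halted and $\|z_{i+1}-z_i\|\le K\gamma^i$, set $i=i+1$ and go to Step 1.

*Step 3:* Find the largest $t_s\in\{1,\frac12,\frac14,\dots\}$ such that

$$\Phi_{\bar x_s}\big(\bar x_s+t_sd(\bar x_s)\big)\le\tfrac12t_s\theta(\bar x_s).\tag{18}$$

Set $\bar x_{s+1}=\bar x_s+t_sd(\bar x_s)$ and $s=s+1$, and go to Step 0. □

A stop in Step 1 delivers an exact Kuhn-Tucker pair. The theorems below concern runs which do not stop.

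**Theorem 2:** Let $f$ and $g$ be continuously differentiable, and let Assumption 2 hold.

(i) If $\{\bar x_s\}$ is infinite, then (a) each of its accumulation points is a feasible F. John point, and (b) none of them belongs to a Kuhn-Tucker pair satisfying Assumption 1.

(ii) If $\{\bar x_s\}$ is finite, then the last run $\{z_i\}$ of the local method converges to a Kuhn-Tucker pair $\hat z$. If $\hat z$ satisfies Assumption 1, the convergence is Q-superlinear. If it also satisfies (10), then (11) holds with $z^*=\hat z$.

*Proof:* (i)(a) By convexity, $\phi_x(td(x))\le t\theta(x)$ for $t\in[0,1]$. Hence $\Phi_x(x+td(x))\le t\theta(x)+o(t)$, uniformly on bounded sets. Since $d(x)=0$ when $\theta(x)=0$, Step 3 is well defined.

Let $x^*$ be an accumulation point, and suppose that $\theta(x^*)<0$. Then $t_s$ is bounded away from zero for $\bar x_s$ near $x^*$. So, for some $\delta>0$, we have $\Phi_{\bar x_s}(\bar x_{s+1})\le-\delta$ infinitely often, while $\Phi_{\bar x_s}(\bar x_{s+1})\le0$ always. If every $\bar x_s$ is infeasible, then $\psi(\bar x_s)$ is positive, nonincreasing, and drops by $\delta$ infinitely often, which is impossible. Otherwise the iterates are eventually feasible and $f(\bar x_s)$ decreases to $-\infty$, which contradicts continuity at $x^*$.

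Thus $\theta(x^*)=0$, and $0$ is a convex combination of the gradients of those affine pieces of $\phi_{x^*}$ which vanish at $d=0$. Assumption 2 excludes $\psi(x^*)>0$, and the combination is then the F. John condition.

(i)(b) Suppose that $z^*=(x^*,\mu^*)$ satisfies Assumption 1. The map $F(x,\cdot)$ is affine. At $x^*$ its matrix consists of columns of $J^*$, so it has full column rank. Consequently, the starting points $z_0$ of Step 0 tend to $z^*$ along a subsequence. Near $z^*$ we have $V(z)\le C\|z-z^*\|$, by Lemma A1. By Theorem 1(i) with $q=\gamma$, a run started close enough to $z^*$ passes the tests of Steps 1 and 2 for every $i$. Step 3 is then never reached again, a contradiction.

(ii) The tests give $\|z_{i+1}-z_i\|\le K\gamma^i$ and $V(z_i)\le K\gamma^i$ for all $i$. Hence $z_i\to\hat z$ with $V(\hat z)=0$. The rates follow from Theorem 1(ii) and (iii). □

We now remove Assumption 1 for almost every member of the family

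$$\min\{f(x)-\langle v,x\rangle\mid g(x)-b\le0\},\qquad(v,b)\in\mathbb R^n\times\mathbb R^m.\tag{19}$$

Recall that $W^{2,p}_{\rm loc}$ consists of the functions whose weak derivatives up to order two are locally in $L^p$. For $p>n$ we use their continuously differentiable representatives. Functions with locally Lipschitz gradients belong to this space for every $p$.

**Theorem 3:** Let $f,g^1,\dots,g^m\in W^{2,p}_{\rm loc}(\mathbb R^n)$ with $n<p<\infty$, and put $Q=2+2np/(p-n)$. For all $(v,b)$ outside a null set, which depends only on $f$ and $g$, the following holds. Suppose that (19) satisfies Assumption 2 and that Algorithm 1, applied to (19), produces a bounded sequence $\{\bar x_s\}$. Then $\{\bar x_s\}$ is finite, $\{z_i\}$ converges Q-superlinearly to a Kuhn-Tucker pair $\hat z$, and

$$\|z_i-\hat z\|\le i^{-i/(17Q)}\quad\text{for all large }i.\tag{20}$$

*Proof:* Let $Z$ be the set of $b$ for which some $x$ with $g(x)\le b$ satisfies $0\in\operatorname{co}\{\nabla g^j(x)\mid g^j(x)=b^j\}$. It is the projection of a closed set, hence $\sigma$-compact. With $\mathbf 1=(1,\dots,1)$, the Borel set

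$$Z'=Z\setminus\bigcup_{t>0}(Z-t\mathbf 1)$$

meets each line parallel to $\mathbf 1$ at most once. It is therefore null. Assumption 2 for (19) implies that $b+t\mathbf 1\notin Z$ for all $t>0$. If also $b\notin Z'$, then $b\notin Z$, and every feasible F. John point of (19) has a Kuhn-Tucker multiplier.

By Theorem A4, outside a further null set every Kuhn-Tucker pair of (19) satisfies Assumption 1 and (10). An infinite bounded sequence $\{\bar x_s\}$ would have an accumulation point, and this would contradict Theorem 2(i). So Theorem 2(ii) applies. □

Finally, we show that the rate and the smoothness assumption are sharp, even when no constraint is active. By a *method* for minimizing $f-\langle v,\cdot\rangle$ we mean a sequence of Borel rules which compute $x_i$ from $v$ and from the values of $f$ and $\nabla f$ at $x_1,\dots,x_{i-1}$.

**Theorem 4:** Fix a method. In each of the cases below there is a convex function $f$, equal to $\frac12\|x\|^2$ outside the unit ball, such that for almost every $v$ in the unit ball $f-\langle v,\cdot\rangle$ has a unique minimizer $x^*$, and the stated bound holds for all large $i$.

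(i) The gradient $\nabla f$ is Lipschitz, and $\|x_i-x^*\|\ge i^{-7i}$.

(ii) For a prescribed $\alpha\in(0,1)$, the gradient $\nabla f$ is $\alpha$-Hölder, $f\in W^{2,p}_{\rm loc}$ whenever $1\le p<n$, and $\|x_i-x^*\|\ge\vartheta^i$, where $\vartheta=\vartheta(n,\alpha)>0$.

The proof is given at the end of the Appendix.

## APPENDIX

We first analyze the local method at a triplet $z^*$ satisfying Assumption 1. The letter $C$ denotes constants which depend only on the problem and on $z^*$.

**Lemma A1:** For any matrix $H$, any $\rho\in(0,1]$, and any $z,x'$ with $\|z-z^*\|\le\rho$ and $\|x'-x^*\|\le\rho$,

$$\|F(z)-J(z,H)(z-z^*)\|\le C\omega(H,\rho)\rho,\tag{A.1}$$

$$\|\nabla_xL(x',\mu,\lambda)-\nabla_xL(z)-H(x'-x)\|\le C\omega(H,\rho)\rho.\tag{A.2}$$

Moreover, $C^{-1}\|z-z^*\|\le\|F(z)\|\le C\|z-z^*\|$ near $z^*$.

*Proof:* We have $\nabla_xL(z)=u(x)+g_x(x)^T(\mu-\mu^*)+h_x(x)^T(\lambda-\lambda^*)$. This gives (A.2), and shows that the first block of the vector in (A.1) is $u(x)-H(x-x^*)$. The second block is $h(x)-h(x^*)-h_x(x)(x-x^*)$. Since $\mu^{*j}g^j(x^*)=0$, the remaining components are

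$$\mu^{*j}\big[g^j(x)-g^j(x^*)-\langle\nabla g^j(x),x-x^*\rangle\big]-(\mu^j-\mu^{*j})\langle\nabla g^j(x),x-x^*\rangle.$$

The mean value inequality now gives (A.1). For the last assertion, take $H=H^*$ and $\rho=\|z-z^*\|$, and use $J(z,H^*)\to J^*$. □

Put

$$r_i\triangleq\|z_i-z^*\|,\qquad\varepsilon_i\triangleq\|z_i+\Delta z_i-z^*\|/r_i.$$

The *$H$-error* of a column is the norm of that column of $Y_i-HS_i$. Let $E_i(H)$ be the largest $H$-error. Since $\|S_i^{-1}\|\le2$,

$$\|G_i-H\|\le2\sqrt n\,E_i(H).\tag{A.3}$$

By (A.2), a column formed at iteration $i$ has $H$-error at most

$$C\omega(H,\rho)\rho/\|\Delta z_i\|,\qquad\text{if }\rho=\max\{r_i,r_{i+1}\}\le1.\tag{A.4}$$

**Lemma A2:** There is a $\delta_0>0$ with the following properties. Call $i$ *close* if $0<r_i\le\delta_0$ and $E_i(H^*)\le\delta_0$. If $i$ is close, then $F(z_i)\ne0$, $J(z_i,G_i)$ is nonsingular, and

$$\varepsilon_i\le C[E_i(H)+\omega(H,r_i)]\quad\text{for every }H,\tag{A.5}$$

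$$r_i/2\le\|\Delta z_i\|\le2r_i,\qquad r_{i+1}\le(\varepsilon_i+2\eta_{i+1})r_i,\tag{A.6}$$

the last inequality applying whenever $z_{i+1}$ is formed. If $i-1$ and $i$ are both close, then

$$\eta_{i+1}\le\max\{\eta_i^2,\ (8\varepsilon_{i-1}/\kappa)^{1/2}\}.\tag{A.7}$$

*Proof:* For small $\delta_0$, Lemma A1 gives $F(z_i)\ne0$, and (A.3) gives $\|J(z_i,G_i)^{-1}\|\le2\|(J^*)^{-1}\|$. Now

$$z_i+\Delta z_i-z^*=J(z_i,G_i)^{-1}[J(z_i,G_i)(z_i-z^*)-F(z_i)].$$

Since $\|J(z,G)-J(z,H)\|=\|G-H\|$, (A.1) and (A.3) yield (A.5). Taking $H=H^*$ and reducing $\delta_0$, we may assume $\varepsilon_i\le\kappa/4$. Then (A.6) follows from the definition of $\varepsilon_i$ and from (7).

For nonzero vectors, $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a'\|$. The vector $-\Delta z_i$ is within $\varepsilon_ir_i$ of $z_i-z^*$. The latter is within $2\varepsilon_{i-1}\|\Delta z_{i-1}\|$ of $\eta_i\|\Delta z_{i-1}\|\bar e_{j_i}$. Hence the left side of (6) is at most $2\varepsilon_i+4\varepsilon_{i-1}/\eta_i$. An unsuccessful iteration therefore has $\eta_i<8\varepsilon_{i-1}/\kappa$, which proves (A.7). □

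**Theorem A1:** Let $q\in(0,1)$. If $r_0$ is small enough, the local method can halt only at $z^*$, and $r_{i+1}\le qr_i$ at every iteration.

*Proof:* Assume $r_0>0$. By Lemma A1, $t=\|F(z_0)\|$ is comparable to $r_0$. Put

$$\delta=C_0\sup\{\omega(H^*,\rho)\mid0<\rho\le C_0r_0\}.$$

For a sufficiently large constant $C_0\ge1$, (A.2) shows that the columns (4) have $H^*$-error at most $\delta$. By (A.4) and (A.6), so does any column formed at a close iteration with $r_{i+1}\le r_i\le r_0$.

With $C$ as in (A.5), let $\hat\eta=\max\{\sqrt t,(16C\delta/\kappa)^{1/2}\}$. Take $r_0$ so small that $r_0\le\delta_0$, $\delta\le\delta_0$, $\hat\eta<\kappa$ and $2C\delta+2\hat\eta\le q$.

Suppose that $0<r_l\le r_0$, $E_l(H^*)\le\delta$ and $\eta_l\le\hat\eta$ for all $l\le i$, as is true for $i=0$. These indices are close, and $\varepsilon_l\le2C\delta$. We get $\eta_{i+1}\le\hat\eta$, from $\eta_1\le\sqrt t$ if $i=0$ and from (A.7) otherwise. Thus the method does not halt, $r_{i+1}\le qr_i$ by (A.6), and $E_{i+1}(H^*)\le\delta$. The induction continues unless $z_{i+1}=z^*$. □

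**Theorem A2:** If an infinite run converges to $z^*$, then $G_i\to H^*$ and $r_{i+1}/r_i\to0$.

*Proof:* The number $\log_2\ln(1/\eta_i)$ rises by one at a successful iteration and falls by one at any other. It remains positive, because $\eta_i<\kappa\le1/4$. Hence

$$\text{at least }i/2-O(1)\text{ of the first }i\text{ iterations are successful.}\tag{A.8}$$

In particular, every column is replaced infinitely often.

Write $E_i=E_i(H^*)$. For large $i$, Lemma A1, (5) and (A.3) give $r_i\le C(1+E_i)\|\Delta z_i\|$. Also $r_{i+1}\le r_i+2\|\Delta z_i\|$. By (A.4), a column formed at iteration $i$ has $H^*$-error $o(1)(1+E_i)$. Eventually, then, $E_{i+1}\le\max\{E_i,1\}$, so $\{E_i\}$ is bounded. The errors of new columns therefore tend to zero, and so $E_i\to0$.

It follows that $G_i\to H^*$, that all large $i$ are close, and that $\varepsilon_i\to0$. By (A.7), $\bar\eta=\limsup\eta_i$ satisfies $\bar\eta\le\bar\eta^2$. As $\bar\eta<1$, we have $\bar\eta=0$, and (A.6) completes the proof. □

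**Theorem A3:** If an infinite run converges to $z^*$ and (10) holds, then (11) holds.

*Proof:* We disregard finitely many iterations, so that all indices are close and $r_{i+1}\le r_i/2$.

Let $H_k$ attain $\beta_k$. Comparing the two linear approximations on the sphere of radius $2^{-k-1}$ about $x^*$ gives

$$\|H_k-H_{k+1}\|\le2\beta_k+\beta_{k+1}.\tag{A.9}$$

By (9), for $2^{-k-1}<\rho\le2^{-k}$,

$$\omega(H,\rho)\le2(\beta_k+\|H-H_k\|).\tag{A.10}$$

For a large integer $T$, we count the successful iterations with $r_i>2^{-T}$. Let $W=\lceil T^{1/(4Q)}\rceil$. Cover $(2^{-T},1]$ by the $\lceil T/W\rceil$ windows $(2^{-a-W},2^{-a}]$, $a=0,W,2W,\dots$. The iterations with $r_i$ in a given window are consecutive, and there are at most $W$ of them.

Call a window *good* if $\beta_k\le T^{-1/(2Q)}$ for $a\le k<a+W$. By (10), only $O(T^{1/2})$ windows are not good. Together they contain $O(T^{3/4})$ iterations.

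In a good window, (A.9) and (A.10) give

$$\omega(H_a,\rho)\le6WT^{-1/(2Q)}\le\delta\triangleq12\,T^{-1/(4Q)}.$$

After the first $n$ successful iterations in this window, every column has been formed within it. For the remaining iterations in the window, (A.4)-(A.6) with $H=H_a$ give $\varepsilon_i\le C\delta$. By (A.7) and $\eta_i<1/4$, after $O(\log\log T)$ further iterations we have $\eta_{i+1}\le C\sqrt\delta$. From then on $r_{i+1}\le C\sqrt\delta\,r_i$. Thus the number of successful iterations in a good window is at most

$$n+O(\log\log T)+\frac{W}{\log_2(1/(C\sqrt\delta))}=(8Q+o(1))\frac{W}{\log_2T}.$$

Summing over the windows and using (A.8), we find that at most $(16Q+o(1))T/\log_2T$ iterations have $r_i>2^{-T}$. For $T=\lceil i\log_2i/(17Q)\rceil$, this bound is $(16/17+o(1))i$. Since the errors decrease, $r_i\le2^{-T}$ for large $i$. □

Next we show that Assumption 1 and (10) hold for almost every problem (19). Let $f,g,p,Q$ be as in Theorem 3, and let $U=(\nabla f,\nabla g^1,\dots,\nabla g^m)$. We use three known facts, the first two from [6].

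- The map $U$ is differentiable almost everywhere.
- (Morrey's inequality.) On a ball or cube $\Gamma$, we have $\|U(x)-U(y)\|\le C\|x-y\|^{1-n/p}\|DU\|_{L^p(\Gamma)}$.
- (Dorronsoro's theorem [4].) Let $1<p<\infty$ and $w\in W^{1,p}(\mathbb R^n)$. Let $\Omega(x,\rho)$ be the least value, over affine maps $A$, of the mean of $\|w-A\|/\rho$ on $B(x,\rho)$. Then $x\mapsto(\int_0^\infty\Omega(x,\rho)^2d\rho/\rho)^{1/2}$ belongs to $L^p$.

**Lemma A3:** Let $\sigma(x,\rho)=\min_A\sup_{B(x,\rho)}\|U-A\|/\rho$, the minimum being over affine maps. There is a null set $N$ such that, for $x\notin N$, $U$ is differentiable at $x$ and $\sum_k\sigma(x,2^{-k})^Q<\infty$.

*Proof:* Define $\Omega$ with $U$ in place of $w$. For $\rho\le\rho'\le2\rho$ we have $\Omega(x,\rho)\le2^{n+1}\Omega(x,\rho')$. Dorronsoro's theorem, applied to $U$ times cutoff functions, therefore gives $\sum_k\Omega(x,2^{-k})^2<\infty$ almost everywhere. Take such an $x$ which is also a point of differentiability of $U$ and a Lebesgue point of $\|DU\|^p$.

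Let $\zeta=1-n/p$. By Morrey's inequality, the maps $U_\rho(y)=[U(x+\rho y)-U(x)]/\rho$, $\rho\le1$, are bounded in the Hölder space $C^{0,\zeta}$ of the unit ball. Their best affine approximations $A_\rho$ in the mean are bounded in $L^1$, hence also in $C^{0,\zeta}$.

If $s=\sup\|U_\rho-A_\rho\|$, then $\|U_\rho-A_\rho\|\ge s/2$ on a subset of the unit ball of measure at least $cs^{n/\zeta}$, with $c>0$ independent of $\rho$. So $\sigma(x,\rho)^{1+n/\zeta}\le C_x\Omega(x,\rho)$. Since $Q=2(1+n/\zeta)$, the lemma follows. □

The next proof follows the Sard argument of [22]. The exceptional set $N$ is handled by a variant of the covering argument which shows that $W^{1,p}$ maps, $p>n$, preserve null sets [11].

**Theorem A4:** For almost every $(v,b)$, every Kuhn-Tucker pair of (19) satisfies Assumption 1 and (10).

*Proof:* For index sets $I\subset A\subset\{1,\dots,m\}$, define a map of $\mathbb R^{n+|A|}$ into itself by

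$$\Psi_{I,A}(x,\mu_A)=\Big(\nabla f(x)+\sum_{j\in I}\mu^j\nabla g^j(x),\ g_A(x)\Big).$$

First, $\Psi_{I,A}(N\times\mathbb R^{|A|})$ is null. It suffices to consider bounded ranges of $x$ and $\mu_A$. Cover the bounded part of $N$ by nonoverlapping cubes $\Gamma$, lying in a fixed bounded set, with sides $\delta_\Gamma\le1$ and $\sum\delta_\Gamma^n\le\epsilon$. For each $\Gamma$, divide the range of $\mu_A$ into $O(\delta_\Gamma^{-|A|})$ cubes of side $\delta_\Gamma$. On each product of cubes, the first $n$ components of $\Psi_{I,A}$ vary by $O(\operatorname{osc}_\Gamma U+\delta_\Gamma)$ and the others by $O(\delta_\Gamma)$. By the inequalities of Morrey and Hölder, the image has outer measure at most

$$C\sum_\Gamma(\operatorname{osc}_\Gamma U+\delta_\Gamma)^n\le C\epsilon^{1-n/p}\Big(\sum_\Gamma\|DU\|^p_{L^p(\Gamma)}\Big)^{n/p}+C\epsilon.$$

This tends to zero with $\epsilon$.

Second, the points at which $\Psi_{I,A}$ has a singular derivative have a null image. Indeed, the ball of radius $5\rho$ about such a point is mapped into a set of measure $o(\rho^{n+|A|})$. Vitali's covering lemma then shows that any bounded set of such points has an image of arbitrarily small outer measure.

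Discard all $(v,b)$ for which $(v,b_A)$ lies in one of these null sets, for some $I$ and $A$. Let $(x^*,\mu^*)$ be a Kuhn-Tucker pair of a remaining problem, with active set $A$ and $I=\{j\mid\mu^{*j}>0\}$. Then $\Psi_{I,A}(x^*,\mu_A^*)=(v,b_A)$. Hence $x^*\notin N$, and the derivative of $\Psi_{I,A}$ at this point exists and is nonsingular. This forces $I=A$, since otherwise the derivative has a zero column.

Suppose $J^*(\Delta x,\Delta\mu)=0$. The last $m$ rows give $\Delta\mu^j=0$ for $j\notin A$ and $\langle\nabla g^j(x^*),\Delta x\rangle=0$ for $j\in A$. Thus $(\Delta x,\Delta\mu_A)$ is in the kernel of the derivative of $\Psi_{A,A}$, and is zero. This proves Assumption 1.

Finally, $u$ is a fixed affine function of $U$, $u(x^*)=0$, and $g_x$ is differentiable at $x^*$. Hence $\beta_k\le C[\sigma(x^*,2^{-k})+2^{-k}]$, and Lemma A3 gives (10). □

It remains to prove Theorem 4. The construction combines radial stretchings, in the manner of Ponomarev [19], with the device of hiding a minimizer in nested sets [14]. A *packing* of an open set is a countable family of disjoint open subsets which covers it up to a null set.

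**Lemma A4:** For each integer $M\ge1$, the unit ball has a packing $\mathcal P(M)$ by balls $B(c,r)$ with $r\le\|c\|/M$. If $r$ is the radius of the ball containing a uniformly distributed point, then the law of $Mr$ does not depend on $M$, and $\mathbb E|\ln(Mr)|<\infty$.

*Proof:* A bounded open set has a Whitney packing by cubes whose diameters lie between one quarter of, and the whole of, their distance to the boundary. Consider the punctured unit ball, and the unit cube with its closed inscribed ball removed. In both, the logarithm of the distance to the boundary is integrable. Hence so is the logarithm of the diameter of the Whitney cube containing a point.

Pack the unit cube with balls by taking its inscribed ball, packing the remainder with Whitney cubes, and repeating in each of these. A random point is caught after a geometrically distributed number of rounds. So the logarithm of the radius of its ball is integrable.

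Now split each Whitney cube of the punctured unit ball into $M^n$ equal cubes, and pack each of these with a scaled copy of this family of balls. □

*Proof of Theorem 4:* In case (i), let $a_k=(k+1)^{-2}$ and $M_k=8k^2$. In case (ii), let $a_k=1$ and $M_k=M$, where the integer $M\ge8$ satisfies $2^\alpha M^{\alpha-1}<1$. In both cases $M_{k+1}\ge8/a_k$.

(a) *Construction.* For $\xi\in[1,2]$, let $w_\xi$ be the continuously differentiable radial function which vanishes for $\|y\|\ge1$ and satisfies

$$y+\nabla w_\xi(y)=\min\{\xi\|y\|,1\}\,y/\|y\|,\qquad0<\|y\|\le1.$$

Its gradient is Lipschitz, $\|\nabla w_\xi\|\le1$, and the eigenvalues of $I+\nabla^2w_\xi$ lie in $[0,\xi]$ almost everywhere.

Form a tree in which each node of level $k\ge0$ has one child for each ball of $\mathcal P(M_{k+1})$. Give each node $\nu$ of level $k$ an independent fair coin $\xi_\nu\in\{1,1+a_k\}$. At the root put $v_\nu=y_\nu=0$ and $R_\nu=\Lambda_\nu=1$. For the child $\nu'$ of $\nu$ corresponding to $B(c,r)$, put

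$$R_{\nu'}=rR_\nu,\quad\Lambda_{\nu'}=\xi_\nu\Lambda_\nu,\quad v_{\nu'}=v_\nu+R_\nu c,\quad y_{\nu'}=y_\nu+R_\nu c/\Lambda_{\nu'}.$$

The open balls $D_\nu=B(y_\nu,R_\nu/\Lambda_\nu)$ of a given level are disjoint. The children of $D_\nu$ lie in its *core* $B(y_\nu,R_\nu/(\xi_\nu\Lambda_\nu))$. Define $f_0=\frac12\|x\|^2$ and $f_{k+1}=f_k+\varphi_k$, where

$$\varphi_k(x)=\sum_{\nu\text{ of level }k}\frac{R_\nu^2}{\Lambda_\nu}\,w_{\xi_\nu}\Big(\frac{\Lambda_\nu(x-y_\nu)}{R_\nu}\Big).$$

If $\nabla f_k(x)=v_\nu+\Lambda_\nu(x-y_\nu)$ on $D_\nu$, then $\nabla f_{k+1}(x)=v_\nu+\xi_\nu\Lambda_\nu(x-y_\nu)$ on its core. By induction, the former identity holds for every node of level $k$. Adding the terms one at a time also shows that $f_k$ is convex, with gradient of Lipschitz constant at most $\prod_{j<k}(1+a_j)$.

Since $\|\nabla\varphi_k\|\le(M_1\cdots M_k)^{-1}$, the $f_k$ and their gradients converge uniformly. The limit $f$ is convex and continuously differentiable.

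(b) *Smoothness.* In case (i), $\prod(1+a_j)<\infty$, so $\nabla f$ is Lipschitz.

In case (ii), $\nabla\varphi_k$ is bounded by $M^{-k}$ and has Lipschitz constant at most $2^k$. Its $\alpha$-Hölder constant is thus at most $2(2^\alpha M^{\alpha-1})^k$, which is summable. Moreover, $\|\nabla^2\varphi_k\|\le\Lambda_\nu$ on $D_\nu$, and $\sum R_\nu^n=1$ on each level. Therefore

$$\mathbb E\int\|\nabla^2\varphi_k\|^p\le C\sum_{\nu\text{ of level }k}R_\nu^n\,\mathbb E\Lambda_\nu^{p-n}=C\Big(\frac{1+2^{p-n}}2\Big)^k.$$

For $1\le p<n$, it follows that $\sum_k\|\nabla^2\varphi_k\|_{L^p}<\infty$ almost surely. Taking a sequence of exponents increasing to $n$ gives this for all such $p$ at once.

(c) *The minimizer.* Almost every $v$ in the unit ball lies in $B(v_{\nu_k},R_{\nu_k})$, for all $k$, along a unique branch $\nu_0,\nu_1,\dots$. This branch does not depend on the coins. Abbreviate $D_{\nu_k},R_{\nu_k},\xi_{\nu_k}$ to $D_k,R_k,\xi_k$.

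The point $x^*=\lim y_{\nu_k}$ satisfies $\nabla f(x^*)=\lim v_{\nu_k}=v$, so it is a minimizer. On the boundary of $D_k$ we have $\nabla f=\nabla f_k\ne v$. The set of minimizers is convex, so it lies in every $D_k$ and equals $\{x^*\}$.

For uniformly distributed $v$, the variables $M_kR_k/R_{k-1}$ are independent and have the law described in Lemma A4. By the strong law of large numbers, for almost every $v$ and all large $k$,

$$\ln(1/R_k)\le\sum_{j=1}^k\ln M_j+C(n)k.\tag{A.11}$$

(d) *What the method can learn.* Fix such a $v$ and all the coins off its branch. The coins $\xi_0,\dots,\xi_{k-1}$ determine $D_k$, and they determine $f$ and $\nabla f$ outside $D_k$.

Given these coins, the two possible positions of $D_{k+1}$ are the images of $B(c,r)$ and $B(c,r)/(1+a_k)$ under one similarity, whose ratio is at least $2^{-k}R_k$. Here $r=R_{k+1}/R_k$. The distance between these two balls is at least $a_k\|c\|/2-2r\ge2r$. So the two positions of $D_{k+1}$ are at least $2\delta_k$ apart, where $\delta_k=2^{-k}R_{k+1}$.

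Let $\tau_0=0$, and let $\tau_i$ be the least $k>\tau_{i-1}$ such that $\operatorname{dist}(x_i,D_k)\ge\delta_{k-1}$. Reveal the coins in order. By induction, $x_1,\dots,x_{i-1}$ lie outside $D_{\tau_{i-1}}$, so $x_i$ is determined once the first $\tau_{i-1}$ coins have been revealed. Each further coin then ends the wait for $\tau_i$ with conditional probability at least $1/2$.

The conditional expectation of $(4/3)^{\tau_i-\tau_{i-1}}$ is therefore at most $\sum_{j\ge1}(2/3)^j=2$. Hence

$$\mathbb P(\tau_i>3i)\le2^i(3/4)^{3i}=(27/32)^i.$$

By the Borel-Cantelli lemma, almost surely $\tau_i\le3i$ for all large $i$. Since $x^*\in D_{\tau_i}$, we then have

$$\|x_i-x^*\|\ge\delta_{\tau_i-1}\ge2^{-3i}R_{3i}.$$

By (A.11), the right side is at least $\exp(-6i\ln i-O(i))$ in case (i), and at least $\vartheta^i$ in case (ii).

By Fubini's theorem, for almost every choice of all the coins these bounds hold for almost every $v$. Any such choice which also satisfies (b) yields the required function. □
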